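\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{One conditioning step orders the replication thresholds\\ in shared-control association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

When the two stages of an association study pool their controls, the replication threshold must be changed if the type-1 error rate is to stay the same. Liley argued that each further pooling makes this threshold strictly more stringent, and that on the $z$ scale it is asymptotically linear in the discovery threshold.

This paper gives a short, self-contained proof of both properties. After one conditioning, the first becomes a statement about two half-lines. No multivariate density, interpolation of covariances or case analysis is needed, and singular designs are included. The second follows from a one-line estimate for the normal tail.

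The constant originally given for the asymptote in the presence of a meta-analytic threshold is shown to be incorrect, and the correct constant is derived.

\section*{Introduction}

A two-stage association study screens many variants in one case-control sample and tests the most promising in another~\cite{wason}. Tests which have controls in common are correlated, by an amount which can be computed from the sample sizes~\cite{lin}. Liley~\cite{liley} used this to design two-stage studies with pooled controls, in which the usual replication threshold $\beta$ is replaced by $\beta^*$ (pooling at replication) or $\beta^\perp$ (pooling at both stages).

The main theoretical result of~\cite{liley}, given in and around its equation~4 and argued in its appendix~1.2, describes these thresholds: they satisfy $\beta^\perp<\beta^*<\beta$, and their $z$-values have linear asymptotes. The ordering is approached there by locating the line on which a double integrand changes sign, and then considering its possible positions. The asymptotes are approached through a limit lemma for multivariate integrals.

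The ordering is also closely related to Slepian's inequality~\cite{slepian}, but quoting that result would only move the work elsewhere, and would give non-strict inequalities. This paper uses instead the fact that each pooling changes only one test statistic. The old and new statistics can then be compared by holding fixed everything which is independent of their difference.

Throughout, statistics follow the normal model of~\cite{liley} for a null variant, without strata or covariates. The only multivariate theory required is that uncorrelated blocks of a normal vector are independent. Numbered items of~\cite{liley} refer to its arXiv version.

\section*{Results}

\subsection*{Overview of method}

Let $C_0,C_1$ be the discovery controls and cases, and $C_0',C_1'$ their replication counterparts. Five signed $z$-scores are used. The scores $z_d$ and $z_r$ compare $C_1$ with $C_0$ and $C_1'$ with $C_0'$. The scores $z_c$ and $z_s$ compare $C_1$ and $C_1'$ respectively with $C_0\cup C_0'$, and $z_m$ compares all cases with all controls.

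Each method in table~\ref{tab:methods} declares a hit when its three scores agree in sign and pass their p-value thresholds. The meta-analytic test may be left out. The thresholds $\beta^*$ and $\beta^\perp$ are those which give B and C the type-1 error rate of A (see methods section).

\begin{table}[h]
\centering
\caption{Scores and p-value thresholds. Adjacent rows differ in one score.}
\label{tab:methods}
\begin{tabular}{lccc}
 & Discovery & Replication & Meta-analysis\\
Method A & $z_d$, $\alpha$ & $z_r$, $\beta$ & $z_m$, $\gamma$\\
Method B & $z_d$, $\alpha$ & $z_s$, $\beta^*$ & $z_m$, $\gamma$\\
Method C & $z_c$, $\alpha$ & $z_s$, $\beta^\perp$ & $z_m$, $\gamma$
\end{tabular}
\end{table}

\subsection*{General properties}

Write $z_\alpha=-\Phi^{-1}(\alpha/2)$, and likewise for the other thresholds, with $z_\gamma=-\infty$ if there is no meta-analytic test. Let $\rho_{xy}$ be the correlation of $z_x$ and $z_y$, and $\Sigma_A,\Sigma_B,\Sigma_C$ the covariance matrices of the scores in the three rows of table~\ref{tab:methods}.

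\begin{theorem}
Fix any positive cohort sizes and any $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ and $z_\gamma\in[-\infty,\infty)$, the thresholds $\beta^*$ and $\beta^\perp$ exist, are unique, and satisfy
\[
\beta^\perp<\beta^*<\beta .
\]
\item[(b)] If there is no meta-analytic test, the differences
\[
z_{\beta^*}-\Big(\sqrt{1-\rho_{ds}^2}\,z_\beta+\rho_{ds}z_\alpha\Big),
\qquad
z_{\beta^\perp}-\Big(\sqrt{1-\rho_{cs}^2}\,z_\beta+\rho_{cs}z_\alpha\Big)
\]
are positive for every $\alpha$, and tend to $0$ as $z_\alpha\to\infty$.
\item[(c)] Suppose that $\Sigma_A$ is non-singular, that $z_\alpha\to\infty$, and that $z_\gamma-\rho_{dm}z_\alpha\to k\in[-\infty,\infty)$. Then $z_{\beta^*}-\rho_{ds}z_\alpha\to q^*$ and $z_{\beta^\perp}-\rho_{cs}z_\alpha\to q^\perp$. With $M=z_m-\rho_{dm}z_d$, the limits are the unique real solutions of
\begin{equation}
\Pr(z_s-\rho_{ds}z_d>q^*,\,M>k)=\Pr(z_s-\rho_{cs}z_c>q^\perp)=\Pr(z_r>z_\beta,\,M>k).
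\label{eq:q}
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is the ordering of~\cite{liley}, under both definitions of the thresholds given there. Part (b) implies the ratio limits in equation~4 of~\cite{liley}, and with (a) it gives the accompanying lower bounds.

Part (c) concerns the remaining regime treated in~\cite{liley}, where the stated formula also requires $\Sigma_A$ to be non-singular. It confirms the linear growth, but with a different constant. This change cannot be avoided: appendix~\ref{apx:counter} gives counterexamples to the original formula and to the multivariate lemma behind it.

\section*{Discussion}

The whole comparison in part (a) rests on lemma~\ref{lem:swap} and on the fact that pooling reduces variance. In~\cite{liley}, the inequality $\beta^*<\beta$ requires conditional distributions from two trivariate normal laws, the sign of a gradient in four sample sizes, and several cases. The inequality $\beta^\perp<\beta^*$ is left to analogy, although $\Sigma_C$ is always singular. Here both follow from the same few lines.

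The non-strict form of lemma~\ref{lem:swap} is a special case of Slepian's inequality~\cite{slepian}, and the inequality itself is not claimed as new. The usual proof joins the two covariance matrices by a path, differentiates along it using Plackett's identity~\cite{plackett}, and reaches singular matrices by a limit. Strictness then needs a check on the derivative. The proof given here has none of these steps, and is strict from the outset. The saving is possible because only one variable is exchanged at a time.

Other proofs and extensions of Slepian's inequality, some geometric, are due to Chartres~\cite{chartres}, Das Gupta et al.~\cite{dasgupta} and Joe~\cite{joe}. Their arguments have not been compared in detail with this one, and no priority is claimed for its ingredients. The reflection which exchanges two statistics is the one used in two-point symmetrisation~\cite{baernstein}, and the final comparison is Fr\'echet's bound on the probability of an intersection. Lemma~\ref{lem:tail} is a familiar fact of conditional extreme value theory (see~\cite{heffernan}), and is proved for completeness. The positivity in part (b) is obtained by the same monotonicity argument as in corollary~1 of~\cite{liley}.

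The comparison of error rates uses only joint normality and the four correlation inequalities~\eqref{eq:order}. It therefore extends to scores adjusted for strata or covariates whenever these conditions hold. The separate analyses of power and of confounded cohorts in~\cite{liley} are not revisited.

\section*{Methods}

\subsection*{Definitions}

Let $n_0,n_1,n_0',n_1'$ be the cohort sizes, and put $N_i=n_i+n_i'$. The observed allele frequencies $m_0,m_1,m_0',m_1'$ are modelled as independent normal variables with a common mean. Their variances are $1/n_0$, $1/n_1$, $1/n_0'$, $1/n_1'$, up to a common factor which cancels from every score. With $\bar m_i=(n_im_i+n_i'm_i')/N_i$, set
\[
\Delta_d=m_1-m_0,\quad \Delta_r=m_1'-m_0',\quad \Delta_c=m_1-\bar m_0,\quad
\Delta_s=m_1'-\bar m_0,\quad \Delta_m=\bar m_1-\bar m_0 .
\]
The scores are $z_x=\Delta_x/\sqrt{v_x}$, where $v_x=\var(\Delta_x)$. The standard normal density and distribution function are written $\phi$ and $\Phi$.

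\subsection*{General type 1 error rate}

By symmetry, the type-1 error rate of each method at replication cutoff $t>0$ is twice the corresponding value among
\begin{align*}
F_A(t)&=\Pr(z_d>z_\alpha,\ z_r>t,\ z_m>z_\gamma),\\
F_B(t)&=\Pr(z_d>z_\alpha,\ z_s>t,\ z_m>z_\gamma),\\
F_C(t)&=\Pr(z_c>z_\alpha,\ z_s>t,\ z_m>z_\gamma).
\end{align*}
The adjusted thresholds are thus defined by
\begin{equation}
F_B(z_{\beta^*})=F_C(z_{\beta^\perp})=F_A(z_\beta).
\label{eq:def}
\end{equation}
A version which ignores effect directions is covered in appendix~\ref{apx:unsigned}.

Each of the three functions is continuous on $\mathbb R$ and tends to $0$ as $t\to\infty$, because $z_r$ and $z_s$ are standard normal. Each is also strictly decreasing, and hence positive. Indeed, the replication score lies in any given interval $(t,t']$ with positive probability, and does not involve $m_1$. Whatever the values of $m_0,m_0',m_1'$, the other two inequalities hold once $m_1$ is large enough, which also has positive probability.

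\section{Appendices}

\subsection{Correlations between Z scores}
\label{apx:cor}

Case frequencies are independent of control frequencies, and each of $m_i$, $m_i'$, $\bar m_i$ has covariance $1/N_i$ with $\bar m_i$. In particular $\cov(\Delta_x,\Delta_m)=1/N_0+1/N_1=v_m$ for every $x$. This gives the known correlations~\cite{lin,liley} in the form
\[
\rho_{dr}=0,\qquad
\rho_{ds}=\frac{1}{N_0\sqrt{v_dv_s}},\qquad
\rho_{cs}=\frac{1}{N_0\sqrt{v_cv_s}},\qquad
\rho_{xm}=\sqrt{\frac{v_m}{v_x}}\quad(x=d,r,c,s).
\]
All are less than $1$, since $1/N_0<v_m<v_x$. Pooling replaces $1/n_0$ or $1/n_0'$ by $1/N_0$ in the variance, so $v_c<v_d$ and $v_s<v_r$. Hence
\begin{equation}
\rho_{dr}<\rho_{ds},\quad \rho_{rm}<\rho_{sm};
\qquad\qquad
\rho_{ds}<\rho_{cs},\quad \rho_{dm}<\rho_{cm}.
\label{eq:order}
\end{equation}

\subsection{Properties of $\beta^*$ and $\beta^\perp$}

\subsubsection{Order of the thresholds}

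\begin{lemma}
\label{lem:swap}
Let $(U,V,Y_1,\dots,Y_j)$, $j\ge1$, be a centred normal vector, possibly singular. Suppose that $\var(U)=\var(V)$ and that $\cov(U,Y_i)<\cov(V,Y_i)$ for all $i$. Then for all real $t,y_1,\dots,y_j$,
\[
\Pr(U>t,\ Y_i>y_i\text{ for all }i)<\Pr(V>t,\ Y_i>y_i\text{ for all }i).
\]
\end{lemma}

\begin{proof}
Put $S=(V+U)/2$ and $D=(V-U)/2$. As $\cov(D,Y_i)>0$, the variable $D$ is non-constant, and $Y_i=\lambda_iD+R_i$ with $\lambda_i>0$ and $\cov(D,R_i)=0$. Equality of variances gives $\cov(D,S)=0$. So $D$ is independent of $(S,R_1,\dots,R_j)$.

Condition on this vector, and set $h=t-S$ and $\ell=\max_i\,(y_i-R_i)/\lambda_i$. The two events become $\{\ell<D<-h\}$ and $\{D>\max(h,\ell)\}$. A bounded or empty interval has strictly less normal probability than any half-line containing it, and $D$ is symmetric, so
\[
\Pr(\ell<D<-h)<\min\{\Pr(D<-h),\,\Pr(D>\ell)\}=\Pr(D>\max(h,\ell)).
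\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of part (a)]
By~\eqref{eq:order}, the lemma applies with $(U,V,Y_1,Y_2)$ equal to $(z_r,z_s,z_d,z_m)$ or to $(z_d,z_c,z_s,z_m)$, with $Y_2$ omitted if $z_\gamma=-\infty$. Thus
\[
F_A(t)<F_B(t)<F_C(t)\qquad\text{for all }t.
\]
These functions decrease continuously and strictly to $0$. So $F_B$ takes the value $F_A(z_\beta)$ exactly once, at a point $z_{\beta^*}>z_\beta$, and $F_C$ takes the value $F_B(z_{\beta^*})$ exactly once, at a point $z_{\beta^\perp}>z_{\beta^*}$.
\end{proof}

\subsubsection{Asymptotic properties}

A normal variable which exceeds a high threshold does so only slightly. The next lemma records the consequence which is needed.

\begin{lemma}
\label{lem:tail}
Let $(X,Y,Z)$ be a centred normal vector with unit variances, and let $\rho=\cov(X,Y)$ and $\tau=\cov(X,Z)$ lie in $[0,1)$. If $a\to\infty$ and $g-\tau a\to k\in[-\infty,\infty)$, where $g=-\infty$ is allowed, then for each real $q$
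\[
\Pr(Y>\rho a+q,\ Z>g\mid X>a)\to\Pr(Y-\rho X>q,\ Z-\tau X>k).
\]
\end{lemma}

\begin{proof}
The pair $Y^\circ=Y-\rho X$, $Z^\circ=Z-\tau X$ is independent of $X$, so the conditioning does not change its law. With $\xi=X-a$, the event on the left is
\[
\{Y^\circ+\rho\xi>q,\ Z^\circ+\tau\xi>g-\tau a\}.
\]
For $\epsilon>0$ and $x\ge a$ we have $\phi(x+\epsilon)\le e^{-a\epsilon}\phi(x)$, so $\Pr(\xi>\epsilon\mid X>a)\le e^{-a\epsilon}$. Hence $\xi\to0$ in conditional probability. The limit follows because neither $Y^\circ$ nor $Z^\circ$ has an atom.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $(X,\rho,t)$ be $(z_d,\rho_{ds},z_{\beta^*})$ or $(z_c,\rho_{cs},z_{\beta^\perp})$, and put $\sigma=\sqrt{1-\rho^2}$. Consider the decreasing function
\[
H(q)=\Pr(z_s>\rho z_\alpha+q\mid X>z_\alpha)
=E\left[\Phi\left(\frac{\rho(X-z_\alpha)-q}{\sigma}\right)\,\middle|\,X>z_\alpha\right].
\]
Since $z_d$ and $z_r$ are independent, definition~\eqref{eq:def} reads $H(t-\rho z_\alpha)=\Phi(-z_\beta)$. As $\rho>0$, we have $H(\sigma z_\beta)>\Phi(-z_\beta)$, and so $t-\rho z_\alpha>\sigma z_\beta$. For any $\epsilon>0$, lemma~\ref{lem:tail} with $g=-\infty$ gives $H(\sigma z_\beta+\epsilon)\to\Phi(-z_\beta-\epsilon/\sigma)<\Phi(-z_\beta)$. So $t-\rho z_\alpha<\sigma z_\beta+\epsilon$ for all large $z_\alpha$.
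\end{proof}

This argument is valid for any $\rho\in(0,1)$. It therefore also proves corollary~1 of~\cite{liley}, whose parameters are $(a,b,c,y)=(t/\sigma,\rho/\sigma,z_\beta,z_\alpha)$.

\begin{proof}[Proof of part (c)]
Denote the three members of~\eqref{eq:q} by $G_B(q^*)$, $G_C(q^\perp)$ and $L$. By~\eqref{eq:order}, $z_\gamma-\rho_{cm}z_\alpha\to-\infty$. Applying lemma~\ref{lem:tail} to each row of table~\ref{tab:methods} gives, for every real $q$,
\begin{equation}
\tfrac{2}{\alpha}F_A(z_\beta)\to L,\qquad
\tfrac{2}{\alpha}F_B(\rho_{ds}z_\alpha+q)\to G_B(q),\qquad
\tfrac{2}{\alpha}F_C(\rho_{cs}z_\alpha+q)\to G_C(q).
\label{eq:limits}
\end{equation}

The matrix $\Sigma_B$ is non-singular. Indeed $N_1\Delta_m=n_1\Delta_c+n_1'\Delta_s$, so $\Delta_d,\Delta_s,\Delta_m$ have the same span as $\Delta_d,\Delta_c,\Delta_s$, and each of the latter involves a frequency absent from its predecessors ($m_1$, $m_0'$, $m_1'$ in turn). Hence $G_B$ decreases continuously and strictly from $\Pr(M>k)$ to $0$, while $G_C$ does so from $1$ to $0$. As $\Sigma_A$ is non-singular, $0<L<\Pr(M>k)$. So~\eqref{eq:q} has unique real solutions.

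Now take $q=q^*\pm\epsilon$ in~\eqref{eq:limits}. For large $z_\alpha$,
\[
F_B(\rho_{ds}z_\alpha+q^*+\epsilon)<F_A(z_\beta)<F_B(\rho_{ds}z_\alpha+q^*-\epsilon),
\]
and so $|z_{\beta^*}-\rho_{ds}z_\alpha-q^*|<\epsilon$. The same step with $F_C$ and $q^\perp\pm\epsilon$ gives the second limit.
\end{proof}

\subsection{Relation to the original statements}

This appendix is not needed for the proof of the theorem.

\subsubsection{The constant with a meta-analytic threshold}
\label{apx:counter}

Appendix~1.2.1 of~\cite{liley} uses the point $(z_\alpha',z_\gamma')$ of $[z_\alpha,\infty)\times[z_\gamma,\infty)$ nearest the origin in the Mahalanobis distance of $(z_d,z_m)$. This point is $(z_\alpha,\rho_{dm}z_\alpha)$ if $z_\gamma\le\rho_{dm}z_\alpha$, is $(\rho_{dm}z_\gamma,z_\gamma)$ if $z_\alpha\le\rho_{dm}z_\gamma$, and is the corner otherwise. It is sent to infinity with $z_\gamma'-\rho_{dm}z_\alpha'$ fixed, which eventually excludes the second case. Thus $z_\alpha\to\infty$ with $z_\gamma-\rho_{dm}z_\alpha$ bounded above. Every sequence of this kind has a subsequence to which part (c) applies, so throughout this regime
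\[
z_{\beta^*}=\rho_{ds}z_\alpha+O(1),\qquad z_{\beta^\perp}=\rho_{cs}z_\alpha+O(1).
\]

To compare constants, take $z_\gamma=\rho_{dm}z_\alpha/2$, so that $(z_\alpha',z_\gamma')=(z_\alpha,\rho_{dm}z_\alpha)$ and $k=-\infty$. The formula of~\cite{liley} then asserts that $z_{\beta^*}-\rho_{ds}z_\alpha$ tends to $\sqrt{|\Sigma_B|/|\Sigma_A|}\,z_\beta$. By part (c), the limit is $\sqrt{1-\rho_{ds}^2}\,z_\beta$. For $(n_0,n_1,n_0',n_1')=(2n,n,n,n)$, appendix~\ref{apx:cor} gives
\[
(\rho_{ds}^2,\rho_{dm}^2,\rho_{rm}^2,\rho_{sm}^2)=\left(\tfrac1{18},\tfrac59,\tfrac5{12},\tfrac58\right),
\qquad |\Sigma_A|=\tfrac1{36},\qquad |\Sigma_B|=\tfrac1{24}.
\]
The asserted limit is $\sqrt{3/2}\,z_\beta$, and the true one is $\sqrt{17/18}\,z_\beta$.

The discrepancy arises because $M$ remains random in the limit, whereas lemma~1 of~\cite{liley} treats all the mass as collecting at the nearest point. That lemma fails in two dimensions. In its notation, let $\Sigma=I$, $R=[u,\infty)\times[0,\infty)$, $\mathbf A_0=(0,1)^t$, $\mathbf A_1=(0,2)^t$, $C_0=1$ and $C_0'=0$. The lemma asserts that $C\to1$ as $u\to\infty$. However, $C$ is defined by $E\,\Phi(2|W|+C)=E\,\Phi(|W|+1)$ with $W$ standard normal, so it is less than $1$ and does not depend on $u$.

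\subsubsection{Ignoring effect directions}
\label{apx:unsigned}

Equation~3 of~\cite{liley}, which has no meta-analytic test, is printed without the condition that signs agree, although the definition of a hit and the proofs there impose it. The ordering and the ratio limits also hold if the equation is read literally.

Let $(U,V,Y)$ be $(z_r,z_s,z_d)$ or $(z_d,z_c,z_s)$, so that $0\le\cov(U,Y)<\cov(V,Y)$. With $S,D$ as in lemma~\ref{lem:swap}, we have $Y=\kappa S+\lambda D+R$, where $\kappa,\lambda>0$ and $S,D,R$ are independent. The residual $R$ is non-constant, as $Y$ involves a case frequency absent from $U$ and $V$. For $y>0$, the function $\psi(x)=\Pr(|x+R|>y)$ is therefore a strictly increasing function of $|x|$. Changing the sign of $D$ exchanges $U$ and $V$, so for $t>0$
\begin{multline*}
\Pr(|V|>t,\,|Y|>y)-\Pr(|U|>t,\,|Y|>y)\\
=E\left[\mathbf 1_{\{|U|\le t<|V|\}}\big(\psi(\kappa S+\lambda D)-\psi(\kappa S-\lambda D)\big)\right].
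\end{multline*}
The indicated event has positive probability, and on it $4SD=V^2-U^2>0$. The difference is thus positive, and $\beta^\perp<\beta^*<\beta$ follows as in part (a).

In the notation of part (b), the definition becomes $\Pr(|z_s|>t\mid X>z_\alpha)=\beta$. At the cutoff $\rho z_\alpha+q$, the upper tail contributes $H(q)\to\Phi(-q/\sigma)$, and the lower tail at most $\Phi(-(2\rho z_\alpha+q)/\sigma)\to0$. By monotonicity, $t-\rho z_\alpha\to\sigma\Phi^{-1}(1-\beta)$, which gives the ratio limits. This constant is less than $\sigma z_\beta$, so the approach from above does require agreement of signs.

\end{document}
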